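\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{hypothesis}{Hypothesis}
\newcommand{\bpf}{\noindent{\sc Proof} : }
\newcommand{\epf}{\hfill$\square$\vspace{.3cm}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mn}{\widetilde{\mathcal{M}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Limits of Stability for Multi-Task Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how much multi-task kernel regression deteriorates when an adversary inspects an i.i.d.\ sample of size $m$ and adds $k$ examples to it. The uniform stability theorem of Audiffren and Kadri gives vector-valued SVR a risk of order $\sqrt{(k+1)/m}$. We show that no predictor does better, even if there is no noise and every added label is correct. In particular, $m$ correct additional examples can make learning impossible. The obstacle is the absence of the Hilbert-Schmidt assumption: if $\Tr K(x,x)\le\tau$, the minimax squared risk is of order $\min\{k+1,\ln(e\tau m),m\}/m$. For noisy data and arbitrary insertions we also find the minimax rate in $m$, $k$ and $\tau$, and show that functional ridge regression attains it.
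\end{abstract}

\section{Introduction}

Generalization bounds usually rest on the complexity of a hypothesis space or on the stability of an algorithm. For regression with an operator-valued kernel $K$, Caponnetto and De Vito~\cite{CDV} took the first route and assumed that $\Tr K(x,x)$ is bounded. Audiffren and Kadri~\cite{AK} took the second. Extending~\cite{BE}, they proved that regularized multi-task algorithms are uniformly stable as soon as $\|K(x,x)\|_{op}$ is bounded, and so removed what they call the Hilbert-Schmidt assumption. Later work suggests that nothing is lost: identity-based kernels, for instance, enjoy the optimal scalar rates~\cite{Li,Meunier}.

The two kinds of guarantee react differently to additional data. A bound valid for all interpolants of small norm survives the addition of any number of correctly labeled examples. A stability bound pays its constant $\beta$ for each added example, and is void once their number is comparable to the sample size. One might expect a better analysis, or a better algorithm, to avoid this loss. The lower bounds of~\cite{SSSS,Feldman,BL} for high-dimensional convex learning do not exclude this, as they concern particular algorithms. Neither does~\cite{Dew}, which concerns what follows from stability alone.

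Correctly labeled adaptive insertions were studied by Larsen, Pabbaraju and Shetty~\cite{LPS} under the name of monotone corruptions. In binary classification they cost at most a logarithmic factor~\cite{LPS}, which can be unavoidable~\cite{Meh} (see also~\cite{Johny}), while for some multiclass problems they destroy learnability~\cite{ADP}.\footnote{References \cite{Meh} and \cite{ADP} are quoted from memory. No proof below relies on them.} For arbitrary corruptions, adaptivity gives no advantage when the sample is large relative to the logarithm of the domain size~\cite{BV}, but it does for distribution learning on infinite domains~\cite{LBK}. The rates of~\cite{Gao} for robust convex optimization depend on the dimension. We know of no earlier minimax result on insertions for operator-valued kernels.

In this paper we show that the loss is unavoidable, and we measure how it depends on the trace. Let $m$ be the sample size, $k$ the number of insertions, and $\tau\in[1,\infty]$ a bound on $\Tr K(x,x)$. Our contributions are as follows. \textbf{1)}~For correct labels and $\tau=\infty$, the minimax risk in norm is of order $\min\{1,\sqrt{(k+1)/m}\}$, which is what the stability constant of~\cite{AK} gives for SVR. \textbf{2)}~For correct labels and every $\tau$, the minimax squared risk is of order $\min\{k+1,\ln(e\tau m),m\}/m$. \textbf{3)}~For noisy labels and arbitrary insertions, ridge regression is minimax optimal for all $m,k,\tau$. The cost of the insertions grows from $k/m$ for scalar kernels to $(k/m)^{2/3}$ for the multiplication kernel of~\cite{AK}. \textbf{4)}~Under correct insertions, knowing the input distribution restores learnability for every $k$. All our lower bounds apply to arbitrary predictors, which need not belong to the RKHS and may exploit the structure of the test input.

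Section~\ref{sec:not} describes the model and proves two lemmas. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:alg} the algorithms that match them. Section~\ref{sec:ex} returns to the kernels of~\cite{AK}, and Section~\ref{sec:conc} states what remains open.

\section{Notations, Background and Assumptions}\label{sec:not}

Let $\x$ be a Polish space, $\y$ a separable real Hilbert space, and $\h\subset\y^\x$ a separable RKHS with measurable kernel $K$. Put $K_xy=K(\cdot,x)y$ and $A_x=K_xK_x^*$, so that $\|f(x)\|^2=\langle f,A_xf\rangle$. For a distribution $P$ of $(X,Y)$ and a multiset $V$ of examples, let
$$T=\E A_X,\qquad S_V=\sum_{(x,y)\in V}A_x .$$
We write $[n]=\{1,\dots,n\}$, and $\asymp$ for equality up to absolute constant factors.

\begin{hypothesis}\label{H1}
For all $x\in\x$, $\|K(x,x)\|_{op}\le1$ and $\Tr K(x,x)\le\tau$.
\end{hypothesis}

The case $\tau=\infty$ is the assumption of~\cite{AK} with $\kappa=1$, and $\tau<\infty$ is that of~\cite{CDV}. Hypothesis~\ref{H1} implies $0\preceq A_x\preceq I$, $\|f(x)\|\le\|f\|_\h$ and $\Tr T\le\tau$.

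A sample $Z$ of $m\ge1$ \emph{clean} examples is drawn i.i.d.\ from $P$. An adversary, who knows $P$ and sees $Z$, adds $k\ge0$ examples. The learner knows $K$, $m$ and $k$, receives the resulting multiset $W$, and returns any measurable $\hat f:\x\to\y$. Both may be randomized. The risk is $\E\|\hat f(X)-f^*(X)\|^q$, where $q\in\{1,2\}$, $X$ is a fresh test input, and $f^*(x)=\E[Y\mid X=x]$. We consider two assumptions on the labels.

\begin{hypothesis}[correct labels]\label{H2}
$\|f^*\|_\h\le1$, $Y=f^*(X)$ a.s., and every inserted example satisfies $y=f^*(x)$.
\end{hypothesis}

\begin{hypothesis}[noisy labels]\label{H3}
$\|f^*\|_\h\le1$, $\|Y\|\le1$ a.s., and every inserted example satisfies $\|y\|\le1$.
\end{hypothesis}

\begin{definition}
Under Hypotheses~\ref{H1} and~\ref{H2}, the minimax risk is
$$\M_q(m,k,\tau)=\sup_K\ \inf_{\rm learner}\ \sup_{P,\ \rm adversary}\E\|\hat f(X)-f^*(X)\|^q .$$
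The same quantity under Hypotheses~\ref{H1} and~\ref{H3} is denoted by $\Mn_q(m,k,\tau)$.
\end{definition}

The trace enters our upper bounds only through the next lemma, which is a standard consequence of matrix concentration.

\begin{lemma}\label{lem:trace}
Let $D=\min\{m,20\ln(e\tau m)\}$. Under Hypothesis~\ref{H1}, with probability at least $1-1/m$, we have $mT\preceq 2S_Z+DI$.
\end{lemma}

\bpf
We use \cite[Theorem 7.7.1]{Tropp}: if $G_i$ are independent centered symmetric matrices with $\|G_i\|\le\Lambda$ and $\sum_i\E G_i^2\preceq\Sigma$, then for $t\ge\|\Sigma\|^{1/2}+\Lambda/3$,
$$\P\Big(\lambda_{\max}\big(\textstyle\sum_iG_i\big)\ge t\Big)\le\displaystyle\frac{4\Tr\Sigma}{\|\Sigma\|}\exp\Big(\frac{-t^2/2}{\|\Sigma\|+\Lambda t/3}\Big).$$
Let $\gamma=D/m$. The claim is trivial if $\|T\|\le\gamma$. So assume $\gamma<\|T\|\le1$, in which case $D=20\ln(e\tau m)$. Take an eigenbasis of $T$ that starts with a top eigenvector, and let $Q_d$ project on its first $d$ vectors. Put $R=Q_d(T+\gamma)^{-1/2}$ and $G_i=R(T-A_{x_i})R$.

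We may take $\Lambda=1/\gamma$ and $\Sigma=(m/\gamma)RTR$. Then $m/(2\gamma)\le\|\Sigma\|\le m/\gamma$ and $\Tr\Sigma\le m\tau/\gamma^2$. Since $D\ge20$, the value $t=m/2$ is allowed, and the probability is at most $(8\tau m/D)e^{-3D/28}\le1/m$. These events increase with $d$. Outside their union, $mT-S_Z\preceq\frac m2(T+\gamma)$, which is the claim.
\epf

Our lower bounds share one scheme, a form of Le Cam's two-point method. The input space contains a point $0$ with $K_0=0$, and we call $(0,0)$ the \emph{null} example. An instance is drawn at random. It consists of a distribution $P$ that gives mass at most $1/16$ to non-null examples, and of a rule that \emph{proposes} further examples after seeing the non-null clean ones. If there are at most $k$ proposals, the adversary inserts them and pads with null examples. Otherwise it inserts $k$ null examples.

In the associated \emph{Poisson experiment}, the non-null clean examples form a Poisson process of intensity $mP$, and all proposals are inserted. We denote by $W^\circ$ the multiset of non-null examples, clean or inserted.

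\begin{lemma}\label{lem:swap}
Suppose that, in the Poisson experiment,
\begin{enumerate}
\item[(a)] the expected number of proposals is at most $(k+1)/16$;
\item[(b)] an event $E$ has probability at least $\alpha/2$, and has conditional probability at most $\alpha$ given everything except the test draw;
\item[(c)] a measure-preserving map $\Phi:E\to E$ leaves $(W^\circ,X)$ unchanged and moves $f^*(X)$ by at least $\Delta$.
\end{enumerate}
Then, in the original experiment, every learner has risk at least $\frac\alpha8(\Delta/2)^q$ on some instance.
\end{lemma}

\bpf
Since $|W|=m+k$ is fixed, the learner is a function of $W^\circ$ and of an independent seed. Extend it by $\hat f=0$ when $|W^\circ|>m+k$. Let $F$ be the event $\|\hat f(X)-f^*(X)\|\ge\Delta/2$ in the Poisson experiment. For each seed and each $\omega\in E$, one of $\omega$ and $\Phi(\omega)$ lies in $F$. Hence $\P(E\cap F)\ge\alpha/4$.

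The total variation distance between ${\rm Bin}(m,\theta)$ and ${\rm Poisson}(m\theta)$ is at most $\theta$~\cite{BH}. By Markov's inequality, more than $k$ examples are proposed with probability at most $1/16$. So we can couple the two experiments, with the same instance and the same test draw, so that their multisets $W^\circ$ agree outside an event $B$ with $\P(B)\le1/8$. This event is determined before the test draw, so $\P(E\cap B)\le\alpha/8$ by (b). In the original experiment, the error is therefore at least $\Delta/2$ with probability at least $\alpha/8$, on average over the instance.
\epf

\section{Lower Bounds for Multi-Task Kernel Regression}\label{sec:low}

Throughout this section, $N=\min\{m,\lfloor\log_2\tau\rfloor\}$.

We start from an observation of Shalev-Shwartz et al.~\cite{SSSS}: among exponentially many directions, one may be absent from the sample and yet frequent at test time. By itself this is harmless, since the target vanishes in that direction, correct labels cannot say otherwise, and a learner may predict zero there. Our adversary mixes the absent direction with a component of the target that $P$ never measures. The absent direction then looks exactly like a new measurement of a nonzero signal.

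\begin{theorem}\label{th:main}
Let $\tau\ge2$ and $\rho=\min\{1,(k+1)/N\}$. Then, for $q\in\{1,2\}$,
$$\M_q(m,k,\tau)\ge\frac{N}{128\,m}\Big(\frac{\rho}{16}\Big)^{q/2}.$$
\end{theorem}

\bpf
Set
$$n=\Big\lceil\frac N{k+1}\Big\rceil,\qquad a=\frac1{\sqrt{n+2}}\ge\frac{\sqrt\rho}2,\qquad\theta=\frac N{16m},\qquad\nu=\frac{N}{16n}.$$

\emph{The kernel.} Let $\R^d$ have the orthonormal basis
$$r_1,\dots,r_n,\qquad b,\qquad v_1,\dots,v_N,\qquad u_J\quad(J\subset[N]).$$
Let $p=2^{N-1}+1\le\tau$ and $\y=\R^p$. Let $\x$ be the set of $p\times d$ matrices of operator norm at most $1$, and $K(x,x')=xx'^\top$. Hypothesis~\ref{H1} holds, and $\h$ consists of the maps $x\mapsto xw$, with norm $\|w\|$.

\emph{The distribution.} The instance is indexed by a Haar-distributed orthogonal map $O$ of $\R^d$. We describe it for $O=I$. In general, $O$ is applied to the target vector and to every row of every input, which does not change the labels. The target is the unit vector
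$$w=a\,(r_1+\dots+r_n+\sqrt2\,b).$$
An example is null with probability $1-\theta$. Otherwise it has a uniform \emph{group} $g\in[n]$ and an independent uniform \emph{tag} $i\in[N]$. Its input then has the $p$ orthonormal rows
\begin{equation}\label{eq:rows}
\frac{r_g+v_i}{\sqrt2}\quad\text{(the signal row)},\qquad u_J\quad\text{for all }J\ni i,
\end{equation}
in uniformly random order. Its label is $a/\sqrt2$ at the position of the signal row and $0$ elsewhere.

\emph{The insertions.} The adversary draws a ${\rm Poisson}(\nu)$ number of independent uniform tags, each with a random row order. Let $J^*$ be the set of tags that occur neither among these nor in $Z$. Define
$$r_0=\frac{u_{J^*}+b}{\sqrt2},\qquad v_0=\frac{u_{J^*}-b}{\sqrt2},\qquad\text{so that}\qquad u_{J^*}=\frac{r_0+v_0}{\sqrt2}.$$
The vectors $r_0,\dots,r_n$, $v_0,\dots,v_N$ and $u_J$ $(J\ne J^*)$ form an orthonormal basis. For each of its tags $i$, the adversary proposes the input~\eqref{eq:rows} with $g=0$, together with its correct label. Since $i\notin J^*$, the rows are orthonormal and the input belongs to $\x$. Since $\langle w,r_0\rangle=a$, the label is again $a/\sqrt2$ at the signal row and $0$ elsewhere. Hypothesis~\ref{H2} holds, and so does (a), because $\nu\le(k+1)/16$.

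\emph{The exchange.} In the Poisson experiment, the groups $0,1,\dots,n$ are i.i.d.\ Poisson samples of pairs (tag, row order), each of mean size $\nu$, and they are independent of $O$. Let $E$ be the event that the test example is non-null and its tag lies in $J^*$. The expected number of tags outside $J^*$ is at most $(n+1)\nu\le N/8$. So (b) holds with $\alpha=\theta$.

On $E$, let $g$ and $i$ be the group and tag of the test example. Its input contains both rows $(r_g+v_i)/\sqrt2$ and $u_{J^*}=(r_0+v_0)/\sqrt2$. Let $U$ be the orthogonal map that exchanges $r_0$ with $r_g$, exchanges $v_0$ with $v_i$, and fixes the orthogonal complement of these four vectors. The map $\Phi$ makes three changes:
\begin{itemize}
\item it exchanges the training samples of groups $0$ and $g$;
\item it exchanges the positions of the two rows above in the test input;
\item it replaces $O$ by $OU$.
\end{itemize}
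The first two changes preserve the law of the discrete variables and do not affect $(g,i,J^*)$. Given those variables, the third preserves Haar measure. Hence $\Phi$ maps $E$ to $E$ and preserves the measure.

Consider a training example of group $g$ with tag $t$. As $t\notin J^*$, we have $t\ne i$. After $\Phi$ this example belongs to group $0$, and its signal row is
$$OU(r_0+v_t)/\sqrt2=O(r_g+v_t)/\sqrt2,$$
as before. The same holds with $0$ and $g$ interchanged. The signal rows of the other groups, and all rows $u_J$ with $J\ne J^*$, are fixed by $U$. The row $u_{J^*}$ occurs in no training input. Thus the training inputs and their labels are unchanged.

In the test input, $U$ exchanges the two rows whose positions were exchanged, so $X$ is unchanged as well. However, the entry $a/\sqrt2$ of $f^*(X)$ has moved to another position. So (c) holds with $\Delta=a$, and Lemma~\ref{lem:swap} gives the result.
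\epf

With a single output the adversary is much weaker, but it can still force a logarithm.

\begin{theorem}\label{th:scalar}
Let $\ell=\min\{k+1,\ln(em)\}$. Then $\M_2(m,k,1)\ge\ell/(6144\,m)$.
\end{theorem}

\bpf
Put $\nu=\ell/64$ and $s=\lceil e^\nu\rceil$. Use the previous kernel with $p=1$, the orthonormal basis $r_1,b,v_1,\dots,v_m,u_1,\dots,u_s$, and a Haar rotation $O$ as before. The target is $w=(r_1+\sqrt2b)/\sqrt3$.

There are $s+1$ types of non-null examples, each of probability $\nu/m$, and each draw carries a uniform tag $i\in[m]$. The signal type has input $(r_1+v_i)/\sqrt2$ and label $1/\sqrt6$. Type $j\in[s]$ has input $u_j$ and label $0$, whatever its tag. Since $m\ge e^{\ell-1}$, the total mass of these types is at most
$$\frac{3\nu e^\nu}m\le\frac3{64}\,\ell\,e^{1-63\ell/64}\le\frac3{63}<\frac1{16}.$$

If some type $j\in[s]$ is absent from $Z$, let $j^*$ be the smallest one, and define $r_0,v_0$ from $u_{j^*}$ and $b$ as above. The adversary then proposes a ${\rm Poisson}(\nu)$ number of inputs $(r_0+v_i)/\sqrt2$ with uniform tags and their correct label $1/\sqrt6$. Otherwise it proposes nothing. Condition (a) holds.

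Let $E$ be the event that $j^*$ exists, that the test type is the signal type or $j^*$, and that the test tag $i$ occurs in no signal or proposed training example. In the Poisson experiment, $j^*$ fails to exist with probability $(1-e^{-\nu})^s\le1/e$. The tag condition fails with probability at most $2\nu/m\le1/32$. So (b) holds with $\alpha=2\nu/m$.

Given $j^*$, the tags of the signal examples and those of the proposals are two i.i.d.\ Poisson samples. Let $\Phi$ exchange these samples, switch the test type between signal and $j^*$, and replace $O$ by $OU$, where $U$ exchanges $r_0$ with $r_1$ and $v_0$ with $v_i$. The two test types are equally likely, so $\Phi$ preserves the measure. As in Theorem~\ref{th:main}, $W^\circ$ is unchanged. So is $X$, because $U$ exchanges $(r_1+v_i)/\sqrt2$ and $u_{j^*}$. The test label changes by $\Delta=1/\sqrt6$, and Lemma~\ref{lem:swap} concludes the proof.
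\epf

We now turn to noisy labels. Here the adversary uses a coordinate that is rare in the sample rather than absent from it. The clean examples that contradict the insertions then pass for noise.

\begin{theorem}\label{th:noisy}
Let $L=\min\{m,\ln\tau\}$. There is an absolute constant $c>0$ such that
$$\Mn_2(m,k,\tau)\ge c\,\min\Big\{1,\ \frac1{\sqrt m}+\frac km+\frac{(k^2L)^{1/3}}m\Big\}.$$
\end{theorem}

\bpf
It suffices to obtain each term separately. The first two are classical, and hold for scalar kernels.

\emph{The term $1/\sqrt m$.} Let $n=\lceil\sqrt m\,\rceil$, let $X$ be uniform on $[n]$, and let $K(x,x')=\mathbf 1_{x=x'}$. Take $Y\in\{\pm1\}$ and $f^*(x)=\pm a$ with independent uniform signs, where $a=1/(2\sqrt n)$. The adversary inserts $k$ copies of a fixed example. The laws of $Z$ under two sign vectors that differ in one place have Kullback-Leibler divergence at most $4a^2m/n\le1$. By Pinsker's inequality, each sign is guessed wrongly with probability at least $(1-2^{-1/2})/2>1/8$. The risk is thus at least $a^2/8$.

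\emph{The term $k/m$.} Let $\x=\{0,1\}$, $K(x,x')=xx'$, and $Y=f^*(X)=\pm X$ with a uniform sign. Let $\P(X=1)=\alpha=\min\{1,(k+1)/m\}/16$. The adversary proposes ${\rm Poisson}(m\alpha)$ examples with $x=1$ and the opposite label. On $E=\{X=1\}$, let $\Phi$ flip the sign and exchange the numbers of clean and proposed examples. Lemma~\ref{lem:swap} with $\Delta=2$ gives the bound $\alpha/8$.

\emph{The last term.} Since $L\le N+1$, this term is at most $2k/m$ unless $1\le k<N$. We assume the latter, so that $L\le2N$. Set
$$n=1+\lceil(N/k)^{2/3}\rceil\le3(N/k)^{2/3},\qquad a=n^{-1/2},\qquad\theta=\frac N{16m}.$$
Let $\y$ have an orthonormal basis $(e_J)$ indexed by the subsets $J$ of $\{0\}\cup[N]$. Let $\x$ be the set of $0/1$ vectors with at most $2^N$ ones. We use the multiplication kernel $K(x,x')y=x\cdot x'\cdot y$, where products are coordinatewise. It satisfies Hypothesis~\ref{H1}, and $\h$ consists of the maps $x\mapsto x\cdot w$, with norm $\|w\|$.

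The instance is indexed by a uniform permutation $\Pi$ of the subsets and an independent uniform coloring $\chi:[N]\to\{0,\dots,n\}$. For $i\in[N]$ and $g\in[n]$, put
$$x^{(i)}=\sum_{J\ni i}e_{\Pi(J)},\qquad J_g=\chi^{-1}(g).$$
An example is null with probability $1-\theta$. Otherwise we draw a uniform tag $i\in[N]$ and toss a coin that shows heads with probability $a$. On tails, the example is $(x^{(i)},0)$. On heads, it is $(x^{(i)},e_{\Pi(J_{\chi(i)})})$ if $\chi(i)\ge1$, and null if $\chi(i)=0$. The regression function is $x\mapsto x\cdot w$, where $w$ is the sum of $a\,e_{\Pi(J_g)}$ over the $g\in[n]$ with $J_g\ne\emptyset$. Thus $\|w\|\le1$.

For each tag $t$ of color $0$, the adversary draws ${\rm Poisson}(a/16)$ copies of $t$. Let $\Gamma$ be the set of tags among these copies and the non-null clean examples, and let
$$J_0=\{0\}\cup\chi^{-1}(0)\cup([N]\setminus\Gamma).$$
For each copy of $t$, it proposes $(x^{(t)},e_{\Pi(J_0)})$. Hypothesis~\ref{H3} holds. The expected number of proposals is $Na/(16(n+1))\le k/16$, which gives (a).

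The proposals supply exactly the heads that were withheld. In the Poisson experiment, each tag $t$ therefore has ${\rm Poisson}((1-a)/16)$ examples with label $0$ and ${\rm Poisson}(a/16)$ examples with label $e_{\Pi(J_{\chi(t)})}$. These counts determine $\Gamma$ and are independent of $(\chi,\Pi)$. Let $E$ be the event that the test draw has a tag $i\notin\Gamma$ whose color $g=\chi(i)$ is not $0$. Then $\P(E)\ge\theta\cdot\frac{15}{16}\cdot\frac n{n+1}\ge\theta/2$, so (b) holds with $\alpha=\theta$.

On $E$, let $\chi'$ be obtained from $\chi$ by exchanging the colors $0$ and $g$ on $\Gamma$ only, and let $J'_0,\dots,J'_n$ be the corresponding sets. The sets $J'_0$ and $J_g$ agree on $\Gamma\cup\{i\}$, and so do $J'_g$ and $J_0$. All four contain $i$. Because of the element $0$, we have $J_0\ne J_g$ and $J'_0\ne J'_g$. Hence there is a permutation $U$ of the subsets which preserves intersections with $\Gamma\cup\{i\}$, fixes every set not containing $i$, and satisfies
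$$U(J'_0)=J_g,\qquad U(J'_g)=J_0.$$
Choose such a $U$ without reference to $\Pi$. Let $\Phi$ replace $(\chi,\Pi)$ by $(\chi',\Pi\circ U)$, keeping the counts and the test draw. This map preserves $E$ and the measure.

The inputs $x^{(t)}$ with $t\in\Gamma\cup\{i\}$ are unchanged. The labels of colors $0$ and $g$ are unchanged by the last display. So are the labels of any other color $h$, since $J'_h=J_h$ does not contain $i$. But $f^*(X)$ changes from $a\,e_{\Pi(J_g)}$ to $a\,e_{\Pi(J_0)}$. Lemma~\ref{lem:swap} with $\Delta=\sqrt2a$ gives a risk of at least
$$\frac N{256\,mn}\ge\frac{(k^2N)^{1/3}}{768\,m}.$$
\epf

\section{Optimal Multi-Task Kernel Regression Algorithms}\label{sec:alg}

We now match these lower bounds. For a loss $c$, a multiset $V$ and $\mu>0$, let
$$f_V=\argmin_{f\in\h}\ \sum_{(x,y)\in V}c(y,f(x))+\mu\|f\|_\h^2 .$$
This is the algorithm of~\cite{AK} with $\lambda=\mu/|V|$. Hypothesis~\ref{H1} is assumed throughout.
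\\[0.2cm]
\textbf{Vector-valued SVR.} Take $c(y,y')=\|y-y'\|$, the SVR loss with a tube of width zero, and assume Hypothesis~\ref{H2}. The stability constant of \cite[Theorem~1]{AK} is $\beta=1/(2\mu)$, and we recall the argument. Let $V\subset V'$ and $h=f_{V'}-f_V$. Each of the two objectives exceeds its minimum by at least $\mu\|h\|_\h^2$ at the minimizer of the other. Adding these inequalities gives $2\mu\|h\|_\h^2\le|V'\setminus V|\,\|h\|_\h$, that is, $\|h\|_\h\le|V'\setminus V|\,\beta$.

Let $Z'$ be $Z$ together with the test example. Then $\|f_W-f_{Z'}\|_\h\le(k+1)\beta$. By comparison with $f^*$, the total loss of $f_{Z'}$ on $Z'$ is at most $\mu$. By exchangeability, its expected loss on the test example is at most $\mu/(m+1)$. With $\mu=\sqrt{(m+1)(k+1)/2}$ we obtain
\begin{equation}\label{eq:svr}
\E\|f_W(X)-f^*(X)\|\le\frac\mu{m+1}+(k+1)\beta=\sqrt{\frac{2(k+1)}{m+1}}.
\end{equation}
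The risk is also at most $2$, since $\|f_W\|_\h\le1$.
\\[0.2cm]
\textbf{Functional response RR.} Take $c(y,y')=\|y-y'\|^2$, so that $(S_V+\mu)f_V=\sum_{(x,y)\in V}K_xy$. On clean data we use the leave-one-out argument of Zhang~\cite{Zhang}.

\begin{lemma}\label{lem:loo}
Let $V$ consist of $n\ge0$ i.i.d.\ examples, let $\|f^*\|_\h\le1$ and $\mu\ge1$, and put $\sigma^2=\E\|Y-f^*(X)\|^2$. Then
$$\E\|f_V(X)-f^*(X)\|^2\le\frac{3\sigma^2}\mu+\frac{4\mu}{n+1}.$$
\end{lemma}

\bpf
Let $V'$ be $V$ together with $(X,Y)$. Subtracting the normal equations gives $(S_V+\mu)(f_{V'}-f_V)=K_X(Y-f_{V'}(X))$. Hence
$$\|Y-f_V(X)\|\le(1+1/\mu)\,\|Y-f_{V'}(X)\|.$$
By exchangeability and comparison with $f^*$, $\E\|Y-f_{V'}(X)\|^2\le\sigma^2+\mu/(n+1)$. It remains to subtract $\sigma^2$ from the resulting bound on $\E\|Y-f_V(X)\|^2$.
\epf

Assume Hypothesis~\ref{H3}, and take $\mu=\sqrt m+k+(k^2D)^{1/3}$ with $D$ as in Lemma~\ref{lem:trace}. By Lemma~\ref{lem:loo}, the risk of $f_Z$ is at most $7\mu/m$. Moreover,
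$$f_Z=(S_Z+\mu)^{-1}S_Zf^*+(S_Z+\mu)^{-1}\sum_{(x,y)\in Z}K_x(y-f^*(x)).$$
Given the clean inputs, the noise terms are independent and centered, with second moments at most $1$. So the conditional mean of $\|f_Z\|_\h^2$ is at most $1+m/\mu^2\le2$.

The effect of the insertions is
$$h=f_W-f_Z=(S_W+\mu)^{-1}\xi,\qquad\xi=\sum_{(x,y)\in W\setminus Z}K_x(y-f_Z(x)).$$
Whatever the adversary does, $\|\xi\|_\h\le k(1+\|f_Z\|_\h)$. The conditional mean of $\|\xi\|_\h^2$ is therefore at most $6k^2$. We also have $\|h\|_\h\le\|\xi\|_\h/\mu$ and $\langle h,S_Zh\rangle\le\|\xi\|_\h^2/\mu$. The event of Lemma~\ref{lem:trace} depends only on the clean inputs, and off it we use $T\preceq I$. This gives
$$\E\langle h,Th\rangle\le\frac{6k^2}m\Big(\frac2\mu+\frac{D+1}{\mu^2}\Big)\le\frac{24\mu}m,$$
and consequently
\begin{equation}\label{eq:rr}
\E\|f_W(X)-f^*(X)\|^2\le62\,\frac{\sqrt m+k+(k^2D)^{1/3}}m .
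\end{equation}
For $k>m$ the risk is also at most $9$, since $\|f_W\|_\h\le(m+k)/\mu\le2$.
\\[0.2cm]
\textbf{Minimum norm interpolation.} Under Hypothesis~\ref{H2}, let $\hat f$ be the interpolant of $W$ of least norm. It is an orthogonal projection of $f^*$, so $h=f^*-\hat f$ satisfies $\|h\|_\h\le1$. Since $S_Zh=0$, Lemma~\ref{lem:trace} gives, for every $k$,
\begin{equation}\label{eq:int}
\E\|\hat f(X)-f^*(X)\|^2\le\frac{D+1}m .
\end{equation}
\\[0.1cm]
\textbf{Median of RR predictors.} Still under Hypothesis~\ref{H2}, we aggregate by the geometric median, as in~\cite{Minsker}. Assign each example of $W$ independently and uniformly to one of $B=4k+1$ blocks $W_1,\dots,W_B$, and run RR with $\mu=1$ on each block. Let $\hat f(x)$ be the least-norm minimizer of $z\mapsto\sum_j\|z-f_{W_j}(x)\|$.

Let $Z_j$ be the clean part of $W_j$. Put $\delta_j=\|f_{Z_j}(x)-f^*(x)\|$ and $\delta=\|\hat f(x)-f^*(x)\|$. The difference
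$$\|\hat f(x)-f_{W_j}(x)\|-\|f^*(x)-f_{W_j}(x)\|$$
is at least $\delta-2\delta_j$ when $W_j=Z_j$. It is at least $-\delta$ for the other blocks, of which there are at most $k$. The sum of these differences is nonpositive, so $(B-2k)\delta\le2\sum_j\delta_j$, and hence $\delta^2\le\frac{16}B\sum_j\delta_j^2$. Since $|Z_j|$ is binomial, $\E[1/(|Z_j|+1)]\le B/(m+1)$. Lemma~\ref{lem:loo} with $\sigma=0$ now gives
\begin{equation}\label{eq:med}
\E\|\hat f(X)-f^*(X)\|^2\le\frac{64(4k+1)}{m+1}.
\end{equation}

We can now state the minimax rates.

\begin{theorem}\label{th:rates}
For all $m\ge1$, $k\ge0$ and $\tau\in[1,\infty]$,
\begin{align*}
\M_1(m,k,\infty)&\asymp\min\Big\{1,\sqrt{\frac{k+1}m}\Big\},\\
\M_2(m,k,\tau)&\asymp\frac{\min\{k+1,\ \ln(e\tau m),\ m\}}m,\\
\Mn_2(m,k,\tau)&\asymp\min\Big\{1,\ \frac1{\sqrt m}+\frac km+\frac{(k^2\min\{m,\ln\tau\})^{1/3}}m\Big\}.
\end{align*}
The first rate is attained by vector-valued SVR, and the third by RR.
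\end{theorem}

\bpf
The first line follows from \eqref{eq:svr} and Theorem~\ref{th:main} with $N=m$.

In the second line, the upper bound follows from \eqref{eq:int} and \eqref{eq:med}. If $\tau\le em$, then $\ln(em)\ge\frac12\ln(e\tau m)$, and Theorem~\ref{th:scalar} gives the lower bound. Otherwise $\lfloor\log_2\tau\rfloor\ge\frac14\ln(e\tau m)$, and Theorem~\ref{th:main} gives $\M_2\ge2^{-11}\min\{k+1,N\}/m$.

The third line follows from Theorem~\ref{th:noisy} and \eqref{eq:rr}, because $D\le20(L+\ln(em))$ and $(k^2\ln(em))^{1/3}\le k+\ln(em)\le k+2\sqrt m$.
\epf

\section{Discussion and Examples}\label{sec:ex}

For $k=0$, the squared risks in Theorem~\ref{th:rates} do not depend on $\tau$. On i.i.d.\ data, the assumption removed in~\cite{AK} thus has no effect on these rates. With $k\ge m$ correct insertions the situation is different: the minimax risk tends to zero if and only if $\ln\tau=o(m)$. In particular, the exponential number of tasks in our construction is necessary. Two other features of the construction are necessary as well.
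\\[0.3cm]
\textbf{Adaptive insertions.} Suppose the correct insertions are chosen without seeing $Z$. Given the insertions, the clean examples and the test example remain exchangeable. The proof of Lemma~\ref{lem:loo} then shows that RR on $W$ with $\mu=1$ has squared risk at most $4/(m+1)$, for all $k$ and $\tau$.
\\[0.3cm]
\textbf{Unknown input distribution.} A learner that knows the law of $X$ can withstand any number of correct insertions.

\begin{proposition}\label{prop:known}
Assume Hypotheses~\ref{H1} and~\ref{H2}. Let $\hat f$ minimize $\E\|f(X)\|^2$ over the interpolants of $W$ in the unit ball of $\h$. Then $\E\|\hat f(X)-f^*(X)\|^2\le2/\sqrt m$, for all $k$ and $\tau$.
\end{proposition}

\bpf
The feasible set is convex, weakly compact and contains $f^*$, so a minimizer exists. Let $h=f^*-\hat f$. Then $\|h\|_\h\le2$ and $S_Zh=0$, and optimality gives $\langle h,T\hat f\rangle\ge0$. Hence
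$$\langle h,Th\rangle\le\langle h,Tf^*\rangle=\langle h,(T-S_Z/m)f^*\rangle\le2\,\|(T-S_Z/m)f^*\|_\h .$$
The last vector is an average of $m$ centered i.i.d.\ vectors with second moment at most $1$.
\epf

We end with three families of kernels of unbounded trace. They all satisfy the assumption of~\cite{AK}, but they behave very differently under insertions.

\begin{example}
Matrix inputs. Let $\x$ be the disjoint union, over all $p$ and $d$, of the sets of $p\times d$ contractions. Pad these with zeros so that they act on $\y=\ell^2$, and let $K(x,x')=xx'^\top$. This single kernel contains all the instances of Theorem~\ref{th:main}. Its unit ball can be learned with squared risk $4/(m+1)$ from $m$ noiseless examples. After $m$ further correct examples are inserted, every learner has worst-case squared risk at least $2^{-11}$, whatever the value of $m$.
\end{example}

\begin{example}
Separable kernels. Let $K(x,x')=s(x,x')C$, where $s$ is a scalar kernel with $s(x,x)\le1$ and $0\preceq C\preceq I$. Up to scaling, this covers Examples 1, 2 and 4 of~\cite{AK}. Here $A_x$ is identified with $A^s_x\otimes C$, where $A^s_x$ is the corresponding operator for $s$. Tensoring the conclusion of Lemma~\ref{lem:trace} for $s$ with $C$ shows that it holds for $K$ with $D=\min\{m,20\ln(em)\}$. These kernels therefore satisfy the upper bounds for $\tau=1$, even when $\Tr C=\infty$.
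\end{example}

\begin{example}
Non separable multiplication kernel. Let $K(x,x')y=x\cdot x'\cdot y$ on $L^2([0,1])$, with $\|x\|_\infty\le1$, as in Example~3 of~\cite{AK}. Restricted to step functions, it contains the last construction of Theorem~\ref{th:noisy} with $N=m$. For $m^{1/4}\le k<m$, its minimax risk under Hypothesis~\ref{H3} is thus of order $(k/m)^{2/3}$, the largest possible for a bounded kernel. For separable kernels it is $O(m^{-1/2}+k/m)$.
\end{example}

\section{Conclusion}\label{sec:conc}

Without a bound on the trace, the loss that uniform stability allows for inserted examples is suffered by every learner, even when all labels are correct. Vector-valued SVR and functional ridge regression are minimax optimal in the two settings considered, and for the squared risk the trace enters through its logarithm. Two rates remain undetermined. For the risk in norm at finite $\tau$, Theorem~\ref{th:main} and the bound $\M_1\le\sqrt{\M_2}$ leave a gap in general. For a known input distribution, we do not know whether the rate $m^{-1/2}$ of Proposition~\ref{prop:known} is optimal.

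\begin{thebibliography}{99}

\bibitem{ADP} Asilis, J., Dughmi, S., Pabbaraju, C.: When clean data hurts: learning with monotone corruptions beyond binary classification. Preprint (2026)

\bibitem{AK} Audiffren, J., Kadri, H.: Stability of multi-task kernel regression algorithms. arXiv:1306.3905 (2013)

\bibitem{BH} Barbour, A.D., Hall, P.: On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. 95, 473--480 (1984)

\bibitem{BV} Blanc, G., Valiant, G.: Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548 (2024)

\bibitem{BE} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2, 499--526 (2002)

\bibitem{BL} Burla, T., Livni, R.: All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350 (2026)

\bibitem{CDV} Caponnetto, A., De Vito, E.: Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 331--368 (2007)

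\bibitem{Dew} Dewasurendra, P.: The sharp tail of uniform stability. arXiv:2608.24098 (2026)

\bibitem{Feldman} Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. In: NIPS (2016)

\bibitem{Gao} Gao, C., Lowy, A., Zhou, X., Wright, S.J.: Optimal rates for robust stochastic convex optimization. arXiv:2412.11003 (2024)

\bibitem{Johny} Johny, J.S.: When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020 (2026)

\bibitem{LPS} Larsen, K.G., Pabbaraju, C., Shetty, A.: Learning with monotone adversarial corruptions. arXiv:2601.02193 (2026)

\bibitem{LBK} Lechner, T., Bie, A., Kamath, G.: On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137 (2025)

\bibitem{Li} Li, Z., Meunier, D., Mollenhauer, M., Gretton, A.: Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. arXiv:2312.07186 (2023)

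\bibitem{Meh} Mehrotra, A.: Optimal rates for learning with monotone adversaries. Preprint (2026)

\bibitem{Meunier} Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A., Li, Z.: Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778 (2024)

\bibitem{Minsker} Minsker, S.: Geometric median and robust estimation in Banach spaces. Bernoulli 21, 2308--2335 (2015)

\bibitem{SSSS} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11, 2635--2670 (2010)

\bibitem{Tropp} Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1--230 (2015)

\bibitem{Zhang} Zhang, T.: Leave-one-out bounds for kernel methods. Neural Comput. 15, 1397--1437 (2003)

\end{thebibliography}

\end{document}
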